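\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\MPP}{MPP_{CA}}
\newcommand{\VCG}{VCG_{CA}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Analysis of Cardinal Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{cardinal auction}, each bidder offers a price for one copy of a good and limits the number of copies that may be sold if she wins. Gupte, Krushevskaja and Muthukrishnan showed that under minimum pay pricing the \emph{Price of Anarchy} is exactly $2$, over pure Nash equilibria in which losers bid truthfully and winners may overbid but have nonnegative utility. We give a simpler proof. The upper bound takes one chain of inequalities and one deviation of the highest winner. It does without the lemma on truthful cardinality constraints used in the original proof, so it also covers winners who misreport their constraints. It shows that, in these equilibria, the efficiency lost is at most the revenue collected.
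\end{abstract}

\section{Introduction}

Suppose a seller has several copies of a good, and each buyer wants a copy only if not too many are sold. A \emph{cardinal auction}~\cite{Mut09} lets her write this limit into her bid. How much value is lost when buyers bid strategically? For minimum pay pricing, the main theorem of Gupte, Krushevskaja and Muthukrishnan~\cite[Theorem~4.2]{GKM12} says that a pure equilibrium loses at most half of the optimum, provided losers are truthful and no winner has negative utility. A proof has two obstacles to overcome:
\begin{itemize}
\item winners may overbid, so their bids are not lower bounds on their values;
\item winners may understate their limits, so the optimal allocation may not be available to the auctioneer.
\end{itemize}
We handle both by looking only at the highest winner. Every other winning bid is covered by the payment of the winner just above it. If the highest winner is outside the optimal allocation, her value accounts for what remains. If she is inside it, she has the option of joining its losing members, and this bounds their value.

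\section{Model}

We use the model of~\cite{GKM12}, with $n$ bidders and $m$ identical copies, $1\le m\le n$. The \emph{valuation} of bidder $i$ is a pair $(v_i,k_i)$, consisting of a value $v_i\ge 0$ and an integer constraint $k_i\ge1$. If she wins a copy at price $p_i$, her utility $u_i$ is $v_i-p_i$ when at most $k_i$ copies are sold, and $-\infty$ when more are sold. A loser pays nothing and has utility $0$.\footnote{These are the conventions of the examples and proofs in~\cite{GKM12}. The utility formula displayed there says ``less than $k_i$'' and does not treat losers separately.} A \emph{bid} is a pair $(b_i,l_i)$ of the same kind, and it is \emph{truthful} if it equals $(v_i,k_i)$. For a set $X$ of bidders, write $v(X)=\sum_{i\in X}v_i$ and $b(X)=\sum_{i\in X}b_i$.

\subsection{Auctions}

An allocation is a set $X$ of at most $m$ bidders, possibly empty. It is \emph{feasible} if $|X|\le l_i$ for all $i\in X$. Its \emph{efficiency} is $v(X)$ and its \emph{total} is $b(X)$. Ties below are broken by any fixed rule.

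\medskip\noindent
$\mathbf{\VCG}$. The benchmark is the Vickrey--Clarke--Groves auction with truthful bids. It selects an allocation $\sigma$ of maximum efficiency subject to $|\sigma|\le k_i$ for all $i\in\sigma$. Winner $i$ pays the maximum efficiency attainable without her, minus $v(\sigma\setminus\{i\})$.

\medskip\noindent
$\mathbf{\MPP}$. The minimum pay auction selects a feasible allocation $\mu$ of maximum total. Number its members $1,\dots,q$ so that $b_1\ge\dots\ge b_q$, and let $S$ be the largest total of a feasible allocation other than $\mu$. Winner $i$ pays
\begin{equation}\label{eq:price}
p_i=\max\{\,S-b(\mu\setminus\{i\}),\; b_{i+1}\,\},
\end{equation}
where the second term is $0$ for $i=q$.\footnote{Using instead the highest bid of a loser $j$ with $l_j\ge q$ gives the same price. Exchanging $q$ for $j$ shows that the first term is already at least $b_j$.} Since $S\le b(\mu)$, nobody pays more than she bids. The \emph{revenue} is $R=p_1+\dots+p_q$.

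\subsubsection{Analysis of Auctions}

An \emph{equilibrium} is a pure Nash equilibrium: no bidder can increase her utility by changing her own bid. As in~\cite{GKM12}, we consider equilibria with two properties:
\begin{itemize}
\item \emph{Rational bidders.} Every utility is nonnegative. A winner may bid $b_i>v_i$, but her price satisfies $p_i\le v_i$.
\item \emph{Truthful losers.} Every bidder outside $\mu$ bids her valuation.
\end{itemize}
The \emph{price of anarchy} (PoA) is the least $\rho$ such that $v(\sigma)\le\rho\,v(\mu)$ in every such equilibrium of every instance.

\subsection{Our Results}

\begin{itemize}
\item \emph{(Efficiency)} For equilibria with rational bidders and truthful losers, we prove directly from~\eqref{eq:price} that
\[
v(\sigma)\le v(\mu)+R\le 2v(\mu).
\]
The factor $2$ and the example attaining it are due to~\cite{GKM12}. Our contribution is the short proof, which needs no lemma and does not require winners to report their constraints truthfully. When they do, as in~\cite{GKM12}, the argument reduces to the single line~\eqref{eq:line}.
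\item \emph{(Revenue)} For completeness, we check that the same example gives the companion result of~\cite{GKM12}: one such equilibrium collects only half the revenue of $\VCG$.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{GKM12}, which contains the only earlier proof of the theorem that we know. From it we keep the two uses of the price formula: the first term for one bidder, and the second term to cover the bids below hers. We compare the proofs in Section~\ref{sec:eff}. The auction itself is due to Muthukrishnan~\cite{Mut09}. The restriction on losers comes from Ghosh and Sayedi~\cite{GS10}, who analyze auctions with separate bids for exclusive and shared display.

Bounding the optimum by utilities and revenue is the standard pattern of smoothness arguments~\cite{ST13}. In particular,~\eqref{eq:line} follows the division into value covering and revenue covering of Hartline, Hoy and Taggart~\cite{HHT14}. Our deviation, in which a bidder states her true constraint and bids just enough to win, is in the spirit of the truncation strategies that Day and Milgrom~\cite{DM08} study for package auctions. No result of these papers is used below.

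\section{Preliminary Observations}

Two observations explain the form of the theorem. Neither is needed for its proof.

The first concerns winners. Lemma~3.1 of~\cite{GKM12} asserts that $l_i=k_i$ for all bidders in equilibrium, which would make $\sigma$ feasible. The argument there is that a bidder does not gain by misreporting $k_i$. This does not exclude equilibria in which she does misreport it.

\begin{example}\label{ex:caps}
Let $m=3$, with valuations $A=(4,1)$, $B=C=(3,3)$ and $D=(1,3)$. Let $A$ and $D$ be truthful, let $B$ bid $(3,2)$, and let $C$ bid $(2,2)$. Then $B$ and $C$ win, $S=4$, and they pay $2$ and $1$. After any single deviation at most two copies are sold, and a deviator who wins pays at least the best total without her minus the bid of her co-winner. This is at least $4-2$ for $B$, $4-3$ for $C$, $5-3$ for $D$, and $5$ for $A$, who must win alone. So the bids are in equilibrium, although $\sigma=\{B,C,D\}$ is not feasible. \hfill$\Box$
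\end{example}

The second concerns losers, whose truthfulness must include the constraint as well as the value. If $m=n$ and all bidders have valuation $(1,n)$ but bid $(1,1)$, then a deviator can only win alone, at price $1$. This equilibrium has efficiency $1$, while the optimum is $n$.

\section{Efficiency Analyses}\label{sec:eff}

\begin{theorem}\label{thm:main}
In every equilibrium of $\MPP$ with rational bidders and truthful losers,
\[
v(\sigma)\le v(\mu)+R\le 2v(\mu).
\]
The factor $2$ is attained, so the PoA is exactly $2$.
\end{theorem}

\begin{proof}
Rationality gives $R\le v(\mu)$, which is the second inequality. If $\mu$ is empty, all bids are truthful and $v(\sigma)\le b(\mu)=0$, so assume it is not. Let $L=\sigma\setminus\mu$. The first inequality says that
\[
v(L)\le v(\mu\setminus\sigma)+R.
\]
The members of $L$ are truthful and belong to $\sigma$, so $L$ is a feasible allocation other than $\mu$, with total $v(L)$. Using the first term of~\eqref{eq:price} for bidder $1$, and then $b_{i+1}\le p_i$, we get
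\begin{equation}\label{eq:chain}
v(L)\;\le\; S\;\le\; p_1+b_2+\dots+b_q\;\le\; p_1+R.
\end{equation}
If $1\notin\sigma$, then $p_1\le v_1\le v(\mu\setminus\sigma)$ and we are done.

If $1\in\sigma$, we claim that $v(L)\le R$. Otherwise~\eqref{eq:chain} gives $0\le S-v(L)<p_1$. Let bidder $1$ switch to a bid $(x,k_1)$ with $S-v(L)<x<p_1$. Now $L\cup\{1\}\subseteq\sigma$ is feasible and has total above $S$, while every feasible allocation without her still has total at most $S$. So she wins, at most $k_1$ copies are sold, and she pays at most $x<p_1$. This contradicts equilibrium.

\medskip\noindent
\textbf{Tightness.} We verify the example of~\cite{GKM12}, rescaled. Let $m=2$ and $0\le c\le1$, and take
\[
\begin{array}{l|ccc}
 & A & B & C\\ \hline
\text{valuation} & (2,1) & (1,2) & (c,2)\\
\text{bid} & (2,1) & (2,2) & (1,2)
\end{array}
\]
Then $\mu=\{B,C\}$, $S=2$, $p_B=1$ and $p_C=0$, so the bidders are rational and the loser is truthful. Bidder $A$ can benefit only by winning alone, which would cost her at least $3$. Bidder $B$ can win only alone or with $C$, and then pays at least $2-1=1$. Bidder $C$ already wins for free. Hence the bids are in equilibrium. The ratio $v(\sigma)/v(\mu)=2/(1+c)$ equals $2$ at $c=0$.
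\end{proof}

The deviation has $x<v_1$ and uses the true constraint $k_1$. The proof therefore also applies if deviating bidders are forbidden to overbid or to misreport their constraints.

\paragraph{Contrasts with the original proof}
The proof in~\cite{GKM12} compares the totals of $\mu$ and $\sigma$, so it needs their Lemma~3.1 to make $\sigma$ feasible. It then argues that the highest bidder lies outside $\sigma$, sums the payments over $\mu\setminus\sigma$, and obtains the factor $2$ by balancing the two terms of a maximum. We use none of these steps. The only subsets of $\sigma$ that we need to be feasible are $L$ and, after the deviation, $L\cup\{1\}$. The factor $2$ comes from $R\le v(\mu)$.

The deviation is there only to cover misreported constraints, as in Example~\ref{ex:caps}. If one grants $l_i=k_i$ for all $i$, as the original proof does, it can be dropped too. Every bidder has $v_i\le b_i+u_i$, because losers are truthful and winners pay at most their bids. The utilities are nonnegative and sum to $U=v(\mu)-R$. Also $S\le p_1+R\le 2R$ by~\eqref{eq:chain}. Since $\sigma$ is now feasible, either $\sigma=\mu$ or
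\begin{equation}\label{eq:line}
v(\sigma)\;\le\; b(\sigma)+U\;\le\; S+U\;\le\; 2R+U\;=\;v(\mu)+R.
\end{equation}

\section{Revenue Analyses}

The revenue gap of~\cite[Example~5.1]{GKM12} appears at the other end of the family used for tightness.

\begin{example}
In that equilibrium $\MPP$ collects $1$ for every $c$. For $c<1$, $\VCG$ sells to $A$ at price $1+c$. For $c=1$, it sells either to $A$ at price $2$, or to $B$ and $C$ at price $1$ each. So at $c=1$ an equilibrium of $\MPP$ with rational bidders and truthful losers collects exactly half the revenue of $\VCG$. \hfill$\Box$
\end{example}

\section{Concluding Remarks and Future Directions}

With rational bidders and truthful losers, the efficiency lost in a pure equilibrium of $\MPP$ is at most the revenue, and the highest winner is the only bidder whose incentives enter the proof. The argument fixes who that bidder is and who the losers are. It does not address mixed or Bayesian equilibria, where both are random. An extension to those settings would first need a suitable replacement for the assumption on losers.

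\begin{thebibliography}{GKM12}

\bibitem[DM08]{DM08}
R.~Day and P.~Milgrom.
\newblock Core-selecting package auctions.
\newblock \emph{International Journal of Game Theory}, 36:393--407, 2008.

\bibitem[GKM12]{GKM12}
M.~Gupte, D.~Krushevskaja, and S.~Muthukrishnan.
\newblock Analyses of cardinal auctions.
\newblock arXiv:1205.2740, 2012.

\bibitem[GS10]{GS10}
A.~Ghosh and A.~Sayedi.
\newblock Expressive auctions for externalities in online advertising.
\newblock In \emph{Proceedings of the 19th International Conference on World Wide Web}, pages 371--380, 2010.

\bibitem[HHT14]{HHT14}
J.~Hartline, D.~Hoy, and S.~Taggart.
\newblock Price of anarchy for auction revenue.
\newblock In \emph{Proceedings of the 15th ACM Conference on Economics and Computation}, pages 693--710, 2014. arXiv:1404.5943.

\bibitem[Mut09]{Mut09}
S.~Muthukrishnan.
\newblock Bidding on configurations in Internet ad auctions.
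\newblock In \emph{Computing and Combinatorics (COCOON)}, pages 1--6, 2009.

\bibitem[ST13]{ST13}
V.~Syrgkanis and \'E.~Tardos.
\newblock Composable and efficient mechanisms.
\newblock In \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}, pages 211--220, 2013.

\end{thebibliography}

\end{document}
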